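# MARKOV DECISION PROCESSES WITH TERMINAL STATES: EXACT REFORMULATION WITH A NEARLY LINEAR HORIZON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convergence bounds for Markov decision processes (MDPs) with terminal states grow with the largest expected termination time $T_{\max}$, which can be exponential in the number $n$ of states. We show that this long horizon can be removed by rewriting the MDP. If all policies terminate, the occupancy polytope is an exact linear image of the occupancy polytope of a second MDP, of quasi-polynomial size, in which every policy terminates within $O(n\log^2 n)$ expected steps. The second MDP depends only on the dynamics and preserves the optimal value of every reward function. The construction combines loop erasure in a random order with a rounding scheme whose errors are absorbed exactly. We also prove that the result is close to optimal. At quasi-polynomial size, the horizon can be improved by at most polylogarithmic factors, and it cannot be made surely bounded. At polynomial size, with rewards rescaled by at most $2^n$, the horizon may have to remain $2^{\Omega(\sqrt n)}$.

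## 1 INTRODUCTION

In many control problems the policy decides when an episode ends. The usual model is an undiscounted MDP with terminal states, also called a stochastic shortest path problem (Bertsekas & Tsitsiklis, 1991). Anonymous (2026) studies this model when every stationary policy terminates. That paper describes the polytope of occupancy measures, shows that the $K$-fold Bellman operator contracts once $K$ exceeds the expected termination time, and gives natural policy gradient (NPG) an error bound of order $T_{\max}^2/K$. Lee & Ryu (2025) and Nanda & Chen (2026) obtain geometric rates, whose constants again measure the time to termination.

The size of the model does not control this time. With $n$ states and fair coin flips, $T_{\max}$ can be of order $2^n$. Policy iteration is efficient when the horizon is short (Ye, 2011), but needs exponentially many iterations in general (Fearnley, 2010). The optimization problem itself, however, depends only on the occupancy polytope. We therefore ask whether a long horizon is a property of the polytope, or only of the MDP that was chosen to describe it.

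Known transformations do not answer this question. The classical reduction to discounting has effective horizon $T_{\max}$ (Veinott, 1969; Feinberg & Huang, 2019). Removing self-loops and related devices help on particular models (Porteus, 1975). Repeated squaring and divide and conquer apply to deterministic dynamics (Papadimitriou & Tsitsiklis, 1987; Park et al., 2025). One can always reach horizon one by making each deterministic policy an action, but that takes exponentially many actions. Horizon-free learning guarantees (Zhang et al., 2022) count episodes and leave the planning problem unchanged.

A fixed-horizon description of a polytope is essentially an input-convex maxout network. Size and depth lower bounds for such networks are known for other polytopes (Hertrich & Loho, 2024; Bakaev et al., 2025; Hertrich & Stargalla, 2026). For general occupancy polytopes, we know of no earlier description by an MDP of subexponential size whose horizon is bounded in terms of $n$ alone.

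We give such a description and determine its limits:

- Every MDP whose policies all terminate has an exact, reward-independent reformulation of quasi-polynomial size with expected termination time $O(n\log^2 n)$ (Theorem 1).
- On this reformulation, the iteration counts of value iteration and policy iteration are nearly linear in $n$ and logarithmic in $T_{\max}$ (Corollary 1).
- At quasi-polynomial size, the best horizon that can be guaranteed is $\min\{T_{\max},n\}$ up to polylogarithmic factors. A surely bounded horizon can require size $2^{\Omega(\sqrt n)}$ (Theorem 2).
- Quasi-polynomial size is necessary. Unless rewards are rescaled by more than $2^n$, reformulations of size $n^{o(\log n/\log\log n)}$ can require horizon $2^{\Omega(\sqrt n)}$ (Theorem 3).

These are structural results. The construction uses the transition kernel, and it does not solve MDPs faster than linear programming does.

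## 2 PRELIMINARIES

**Notation.** Measures are row vectors, and $e_s$ is the unit vector at $s$. The terminal states are merged into one state $\perp$, and we put $e_\perp:=0$. We write $[m]:=\{1,\dots,m\}$.

**Markov decision processes with terminal states.** An MDP $\mathcal M$ has a set $\mathcal X$ of $n\ge2$ non-terminal states, a finite action set $\mathcal A$, a kernel $\alpha$ and an initial distribution $\mu_0$. The reward $r\in\mathbb R^{\mathcal X\times\mathcal A}$ is specified separately. The *size* of an MDP is its number of state-action pairs. Let $L\ge1$ be an integer such that every nonzero entry of $\alpha$ and $\mu_0$, including the termination probabilities, is at least $2^{-L}$.

**Assumption 1.** *From every state, every stationary policy reaches $\perp$ with probability one.*

Let $T_{\max}$ be the largest expected termination time over all starting states and policies. Under Assumption 1 it is finite, even if policies may depend on the history.

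**Occupancy measures.** Define
$$\partial(s,a):=e_s-\sum_{s'}\alpha(s'\mid s,a)\,e_{s'},\qquad \partial\nu:=\sum_{s,a}\nu(s,a)\,\partial(s,a).$$
We use the following standard facts (Bertsekas & Tsitsiklis, 1991; Altman, 1999; Anonymous, 2026). The set of expected state-action visit counts of all policies is
$$\mathcal N(\mathcal M)=\{\nu\ge0:\ \partial\nu=\mu_0\}.\tag{1}$$
It is the convex hull of the occupancy measures of the deterministic stationary policies. A point $\nu$ is realized by the stationary policy $\pi(a\mid s)\propto\nu(s,a)$, and its return is $\langle\nu,r\rangle$.

**Definition 1.** *A reformulation of $\mathcal M$ is a finite MDP $\mathcal M'$ satisfying Assumption 1, with a vector $\phi(z,a')\in\mathbb R^{\mathcal X\times\mathcal A}$ for each of its state-action pairs, such that*
$$\Big\{\sum_{z,a'}\nu'(z,a')\,\phi(z,a'):\ \nu'\in\mathcal N(\mathcal M')\Big\}=\mathcal N(\mathcal M).$$
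*Its largest expected termination time is denoted by $T'_{\max}$.*

Given $r$, equip $\mathcal M'$ with the reward $\langle\phi(z,a'),r\rangle$. The two MDPs then have the same optimal value. Moreover, each policy of $\mathcal M'$ yields a point of $\mathcal N(\mathcal M)$, and hence a stationary policy of $\mathcal M$ with the same return for every $r$.

## 3 REFORMULATION WITH A NEARLY LINEAR HORIZON

This section states the main theorem and its algorithmic consequences.

**Theorem 1.** *Every MDP satisfying Assumption 1 has a reformulation with*
$$T'_{\max}=O(n\log^2 n)\qquad\text{and size}\qquad (n|\mathcal A|L)^{O(\log^2 n)}.$$
*Each $\phi(z,a')$ is nonnegative and has at most one nonzero entry, which is $O(n^3\log^2 n\cdot T_{\max})$. All implied constants are absolute.*

Sections 4 and 5 give the construction, and Appendix C completes the proof.

**Corollary 1.** *Let $|r|\le R_{\max}$ and $0<\varepsilon\le R_{\max}$. The reformulation of Theorem 1 has the following properties.*

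*(a) For some $K=O(n\log^2 n)$, the $K$-fold Bellman operators, for evaluation and for optimality, are $\frac12$-contractions in the supremum norm. Value iteration started at zero and Howard's policy iteration reach error $\varepsilon$ within $O\big(n\log^2 n\cdot\log(nT_{\max}R_{\max}/\varepsilon)\big)$ iterations.*

*(b) NPG with a sufficiently large constant step size reaches error $\delta R_{\max}T_{\max}$, for $0<\delta\le1$, within $n^{O(1)}/\delta$ iterations.*

The proof is in Appendix C.4.

## 4 OCCUPANCY FLOWS WITH SPARSE SOURCES

In this section we cut the occupancy measure of a fixed policy into pieces, each of which violates flow conservation at only a few states. Rounded versions of these violations will be the states of $\mathcal M'$.

### 4.1 Flows and sources

We first make all randomness binary. Replace each distribution $\alpha(\cdot\mid s,a)$ by a balanced binary tree of coin flips over its support. Do the same for $\mu_0$, starting from a new initial state $o$. The added states, including $o$, are called *auxiliary* and have one action. The original states are called *main*. Deleting the auxiliary coordinates maps the new occupancy polytope onto the old one, so it suffices to reformulate the new MDP. Its nonzero probabilities are still at least $2^{-L}$.

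We use the parameters
$$\begin{gathered}\lambda:=\lceil\log_2(n+2)\rceil,\qquad N:=(n+1)^2,\qquad \Gamma:=2^{NL},\\ W:=3+(4\lambda+4)(2\lambda+1),\qquad D:=1+(4\lambda+4)\big(W+4n(\lambda+1)\big).\end{gathered}$$
Thus $W=O(\log^2n)$ and $D=O(n\log^2n)$. A path has at most $\lambda$ consecutive auxiliary states.

Fix a deterministic stationary policy $\pi$. Let $\mathcal Y$ be the set of non-terminal states that it reaches from $o$, so that $|\mathcal Y|<N$. Let $P$ be its transition matrix on $\mathcal Y$, and put $G:=(I-P)^{-1}$ and $\rho:=e_oG$. Then $0<\rho(s)\le T_{\max}$ on $\mathcal Y$.

A *flow* is a vector $\eta\in\mathbb R^{\mathcal Y}$, and its *source* is $\beta=\eta(I-P)$. We measure them by
$$|\eta|:=\sum_{s\in\mathcal Y}\frac{|\eta(s)|}{\rho(s)},\qquad \|\beta\|:=|\beta G|.$$
We call $|\eta|$ the *mass* of $\eta$. Mass is additive on nonnegative flows. The next lemma says that the source norm is within a polynomial factor of a transportation cost, however large $T_{\max}$ is.

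**Lemma 1.** *There is a symmetric function $d(i,j)\in[\Gamma^{-1},\Gamma^2]$ on pairs of distinct elements of $\mathcal Y\cup\{\perp\}$ with the following properties.*

*(a) Entrywise, $-d(i,j)\rho\le(e_i-e_j)G\le d(i,j)\rho$. In particular, $\|e_i-e_j\|\le Nd(i,j)$.*

*(b) Every $\beta$ supported on $U\subseteq\mathcal Y$ is a sum of at most $|U|$ terms $c_{ij}(e_i-e_j)$, with $i,j\in U\cup\{\perp\}$, $c_{ij}>0$ and $\sum c_{ij}d(i,j)\le N\|\beta\|$.*

The proof is in Appendix A.

### 4.2 Loop erasure in a random order

Erasing all loops leaves a path with at most $n$ main states, but it requires remembering up to $n$ of them. We instead use the stack rule that Nivasch (2004) introduced for cycle detection. It corresponds to eliminating states in a random order, an idea also used in Laplacian solvers (Kyng & Sachdeva, 2016).

Regard a path as a word, and fix a total order on the main states. A position in a word is *exposed* if its letter is main and is larger than every main letter after it. Define the reduced word $\operatorname{red}(w)$ by reading $w$ from left to right, starting from the empty word:

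- If the next letter $s$ occupies an exposed position of the current reduced word, delete everything after that position.
- Otherwise, append $s$.

**Lemma 2.** *Fix any word $w$, and choose the order uniformly at random. With probability at least $\frac12$, every prefix of $\operatorname{red}(w)$ has fewer than $4n$ main positions and fewer than $2\lambda+1$ exposed positions.*

Grouping paths by the prefixes of their reduced words gives the decomposition we need.

**Lemma 3.** *Let $\eta\ge0$ be a flow whose source has at most three nonzero entries. There is a rooted tree with at most $D$ levels and at most two children per node, with some leaves designated as residual, and there are flows $\eta_v\ge0$ at its nodes, such that:*

*(a) the root carries $\eta$, and every other node carries a nonzero flow;*

*(b) the source of every $\eta_v$ has at most $W$ nonzero entries;*

*(c) every non-residual node satisfies $\eta_v=\theta_ve_{s_v}+\sum_{c\text{ child of }v}\eta_c$ for some $\theta_v\ge0$ and $s_v\in\mathcal Y$;*

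*(d) the residual leaves have total mass at most $|\eta|/(16N^2)$.*

Both lemmas are proved in Appendix B.

## 5 THE REFORMULATED MDP

We now define $\mathcal M'$. The definition involves no policy and no reward.

Put $\kappa:=1/(64N^4D)$, and let $\Lambda$ be the set of integer powers of $1+\kappa$ in $[\kappa^2\Gamma^{-2},\kappa^{-2}\Gamma^2]$. A *dipole* is either the zero vector or a vector $c(e_i-e_j)$, where $c\in\Lambda$ and $i\neq j$ are states, possibly $\perp$. Let $\mathcal G$ consist of all sums of at most $W$ dipoles, together with the vectors $2\zeta+e_o$ for dipoles $\zeta$.

There are two kinds of states $z$, and each carries a vector $\beta(z)$.

**Dipole states.** Each dipole $\zeta$ is a state, with $\beta(\zeta)=\zeta$. It has one action, with $\phi=0$. This action terminates with probability $\frac12$ and otherwise moves to the work state $(2\zeta+e_o,0)$. The initial state is the dipole $0$.

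**Work states.** Each pair $z=(\beta,t)$ with $\beta\in\mathcal G$ and $0\le t<D$ is a state, with $\beta(z)=\beta$. A *list* for $z$ consists of:

- one state-action pair $(s,a)$ of the binary MDP;
- at most two work states with clock $t+1$ (none if $t=D-1$);
- at most $3W+1$ dipole states.

The list is *feasible* if there are $\theta\in[0,4NDT_{\max}]$ and a probability distribution $p$ on its work and dipole states such that
$$\beta=\theta\,\partial(s,a)+\sum_{z'}p(z')\,\beta(z').\tag{2}$$
For each feasible list, fix one solution $(\theta,p)$. It defines an action with transition law $p$ and with $\phi=\theta e_{(s,a)}$.

Finally, repeatedly delete any state that has no action, along with the actions that can lead to it.

The state $z$ stands for an obligation to produce a flow with source $\beta(z)+e_o$. The summand $e_o$ is a reserve, which keeps that flow nonnegative when a small rounding error is passed on.

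**Lemma 4.** *From any state of $\mathcal M'$ and under any policy, termination occurs within $D+1$ steps with probability at least $\frac12$. From the initial state, the expected sum of $\phi$ is an occupancy measure of the binary MDP.*

**Lemma 5.** *The initial state survives the deletions. For every deterministic stationary policy $\pi$, some policy of $\mathcal M'$ has expected sum of $\phi$ equal to the occupancy measure of $\pi$.*

The proofs are in Appendices C.1 and C.2.

**Remark 1.** The reformulation can be made discounted by the rescaling of Veinott (1969). Put $\gamma:=2^{-1/(D+1)}$. Let $c(z):=\gamma^{t+1}$ at work states with clock $t$, and $c(z):=\frac12$ at dipole states. Multiply each transition probability by $c(z')/(\gamma c(z))$ and each reward by $1/(2c(z))$, and send the missing probability to an absorbing state with zero reward. The $\gamma$-discounted value at the initial state equals the old value. In particular, any discount factor can be replaced by one with $1/(1-\gamma)=O(n\log^2n)$.

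## 6 LOWER BOUNDS ON THE HORIZON AND THE SIZE

Both lower bounds ask the agent to label the nodes visited by an uncontrolled chain. Using labels in this way is an idea from monotone circuit complexity (Raz & McKenzie, 1999).

Let $S$ be a substochastic matrix with spectral radius below one on a node set $V$. Fix a start node $v_0$ and an integer $m\ge2$. The MDP $\mathcal M(S,m)$ has a state $(u,\ell,v)$ for each $\ell\in[m]$ and each pair with $S(u,v)>0$. We call $v$ the *head* of this state. There is also an initial state, whose head is $v_0$. At a state with head $v$, the action $\ell'\in[m]$ leads to $(v,\ell',w)$ with probability $S(v,w)$, and terminates with the remaining probability.

A small reformulation can remember the labels of only a few nodes. At all other nodes it must conserve flow.

**Lemma 6.** *Every reformulation of $\mathcal M(S,m)$ of size at most $m^k$ has a deterministic stationary policy, with transition matrix $P'$, for which the following holds. Each state $z$ that it visits can be assigned vectors $f_z,\varphi_z\in\mathbb R^V_{\ge0}$ and sets $J_z\subseteq J_z^+\subseteq V$, with $|J_z^+|\le k$, such that:*

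*(a) $f_z=\varphi_z+\sum_{z'}P'(z,z')f_{z'}$, the vector $\varphi_z$ is supported on $J_z^+$, and $J_{z'}\subseteq J_z^+$ whenever $P'(z,z')>0$;*

*(b) $f_z(w)\ge\sum_{v\notin J_z}f_z(v)S(v,w)$, with equality unless $w$ is $v_0$ or an out-neighbor of $J_z$;*

*(c) initial states have $J_z=\emptyset$, and the average of $f_z$ under the initial distribution is $e_{v_0}(I-S)^{-1}$;*

*(d) if all entries of $\phi$ lie in $[-R,R]$, then $\|f_z\|_1\le2nmRT'_{\max}$.*

The proof is in Appendix D.1. We first apply the lemma to a rapidly mixing chain.

**Theorem 2.** *Let $h\ge1$ and $b\ge2$ be integers, and let $T>1$. There is an MDP with $n=2b^{h+1}+1$ states, two actions and $T_{\max}=T$ with the following property. For every integer $1\le k\le b/(2h)$, every reformulation of size at most $2^k$ satisfies*
$$\frac1{T'_{\max}}\le\frac hT+\frac{2(h+1)k}{b^h}.$$
*If $2(h+1)k<b^h$, the termination time of some policy of the reformulation has unbounded support.*

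The proof is in Appendix D.2. Taking $b=2hk$ gives
$$T'_{\max}=\Omega\Big(\min\Big\{\frac T{\log n},\ \frac n{(k\log n)^2}\Big\}\Big).$$
Quasi-polynomial size corresponds to polylogarithmic $k$, so the horizon in Theorem 1 is optimal up to polylogarithmic factors.

Taking $h=1$ has two further consequences. A fixed-horizon reformulation needs size $2^{\Omega(\sqrt n)}$, even for $T=2$. Also, $T'_{\max}\ge(1-o(1))T$ whenever $kT=o(\sqrt n)$, so essentially nothing can be gained in general when the state space is much larger than the horizon.

We next apply the lemma to a chain with many nested time scales.

**Theorem 3.** *There is a constant $c>0$ such that, for infinitely many $n$, some MDP with $n$ states, at most $n$ actions and $L\le n$ has the following property. Every reformulation of size at most $n^{c\log n/\log\log n}$ whose vectors $\phi$ have entries in $[-2^n,2^n]$ satisfies $T'_{\max}\ge2^{\sqrt n/3}$.*

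The proof is in Appendix D.3. On these MDPs, the reformulation of Theorem 1 obeys the stated bound on $\phi$. The best horizon therefore falls from $2^{\Omega(\sqrt n)}$ to nearly linear as the size grows from $n^{c\log n/\log\log n}$ to $n^{O(\log^2n)}$. We leave the exact exponent open. Trade-offs in which a size restriction forces very large depth are also known for monotone Boolean circuits (de Rezende et al., 2024).

## A PROOF OF LEMMA 1

Close the chain by adding the transition $\perp\to o$. The closed chain is irreducible on $\mathcal Y\cup\{\perp\}$. It has invariant measure $\rho$, extended by $\rho(\perp):=1$. For $i\ne j$, let $q(i,j)$ be its probability of reaching $j$ from $i$ before returning to $i$, and put
$$d(i,j):=\frac1{\rho(i)q(i,j)}.$$
This is a rescaled commute time (Aldous & Fill, 2002, Chapter 2).

**(a)** Let $y_{ij}(s)$ be the expected number of visits to $s$ before hitting $j$, for the closed chain started at $i$. The sum $y_{ij}+y_{ji}$ is invariant, so it is a multiple of $\rho$. Its value is $1/q(i,j)$ at $i$ and $1/q(j,i)$ at $j$. Hence $d$ is symmetric, and $0\le y_{ij}\le d(i,j)\rho$.

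Following a shortest path shows that $q(i,j)\ge\Gamma^{-1}$. Symmetry gives $\rho(i)=q(\perp,i)/q(i,\perp)\in[\Gamma^{-1},\Gamma]$. Thus $d(i,j)\in[\Gamma^{-1},\Gamma^2]$.

The restriction of $y_{ij}$ to $\mathcal Y$ has source $e_i-e_j+y_{ij}(\perp)e_o$. Therefore
$$(e_i-e_j)G=y_{ij}-y_{ij}(\perp)\rho\quad\text{on }\mathcal Y.$$
Both terms on the right lie between $0$ and $d(i,j)\rho$, which proves (a).

**(b)** Start the chain at $i\in U$, and stop it at the first positive time at which it is in $U\cup\{\perp\}$. Let $Q(i,\cdot)$ be the law of the stopping state, and let $g_i$ count the expected visits before stopping. Then $g_i$ agrees with $e_i$ on $U$, and its source is $\sum_{j\ne i}Q(i,j)(e_i-e_j)$.

Put $\eta:=\beta G$. The flow $\eta-\sum_{i\in U}\eta(i)g_i$ vanishes on $U$, and its source vanishes off $U$. The principal submatrix of $I-P$ on $\mathcal Y\setminus U$ is invertible, so
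$$\eta=\sum_{i\in U}\eta(i)\,g_i,\qquad \beta=\sum_{i\in U}\sum_{j\ne i}\eta(i)Q(i,j)(e_i-e_j).\tag{3}$$
Since $Q(i,j)\le q(i,j)$, each term has cost $|\eta(i)|Q(i,j)d(i,j)\le|\eta(i)|/\rho(i)$. The total cost is at most $N\|\beta\|$.

Exchanging $i$ and $j$ where necessary makes all coefficients nonnegative. Minimizing the cost over such representations is a linear program with $|U|$ equality constraints. A basic optimal solution has at most $|U|$ nonzero terms. ∎

## B PROOFS FOR LOOP ERASURE

### B.1 Proof of Lemma 2

Let $X(w)$ be the number of main positions of $\operatorname{red}(w)$. Let $Y(w)$ be the sum of $2^{\operatorname{ex}(u)}$ over the prefixes $u$ of $\operatorname{red}(w)$ that end in a main letter, where $\operatorname{ex}(u)$ counts the exposed positions of $u$. We claim that if $w$ has $p$ distinct main letters, then
$$\mathbb E X(w)=p,\qquad \mathbb E Y(w)+1=\binom{p+2}2.\tag{4}$$
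This is clear for $p=0$.

For $p\ge1$, let $s$ be the largest main letter of $w$. Let $w'$ be the part of $w$ before the first $s$, and $w''$ the part after the last $s$. Once $s$ is appended, its position stays exposed and no earlier position is exposed. Each later $s$ cuts the reduced word back to this position. Hence
$$\operatorname{red}(w)=\operatorname{red}(w')\,s\,\operatorname{red}(w''),$$
and so
$$X(w)=X(w')+1+X(w''),\qquad Y(w)+1=\big(Y(w')+1\big)+2\big(Y(w'')+1\big).$$

The letter $s$ is uniform among the $p$ main letters. The number of distinct main letters of $w'$ is therefore uniform on $\{0,\dots,p-1\}$, and the same holds for $w''$. Given $s$, the remaining letters are in uniformly random order. Equation 4 follows by induction, because
$$1+\frac2p\sum_{i<p}i=p,\qquad \frac3p\sum_{i<p}\binom{i+2}2=\binom{p+2}2.$$

By Markov's inequality, $\mathbb P(X\ge4n)\le\frac14$ and $\mathbb P(Y\ge2^{2\lambda+1})\le\frac14$. Appending auxiliary letters does not change $\operatorname{ex}$, so the lemma follows. ∎

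### B.2 Proof of Lemma 3

We describe one stage. It starts from a nonzero flow $\eta\ge0$ whose source has support $U$.

**Paths.** Consider the paths $w=s_0\cdots s_t$ of positive probability with $s_0\in U$ and $s_1,\dots,s_t\in\mathcal Y\setminus U$. Give $w$ the weight $\operatorname{wt}(w):=\eta(s_0)\prod_iP(s_{i-1},s_i)$. For a set $A$ of such paths, put
$$\eta_A:=\sum_{w\in A}\operatorname{wt}(w)\,e_{\operatorname{last}(w)}.$$
By Eq. 3, the set of all paths gives $\eta$. At a state $s\notin U$, the source of $\eta_A$ equals
$$\sum_w\operatorname{wt}(ws)\big(\mathbb 1_A(ws)-\mathbb 1_A(w)\big).\tag{5}$$

**Sparse sources.** Fix an order. For a nonempty word $u$, let $A_u$ be the set of paths $w$ such that $u$ is a prefix of $\operatorname{red}(w)$.

Appending $s$ can move a path into $A_u$ only if $s$ is the last letter of $u$. It can move a path out of $A_u$ only by cutting back to a position within $u$. That position is exposed in $\operatorname{red}(w)$, hence also in $u$. By Eq. 5, the source of $\eta_{A_u}$ is supported on $U$, the last letter of $u$, and the exposed letters of $u$.

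**The tree.** The set $A_u$ is the disjoint union of $\{w:\operatorname{red}(w)=u\}$ and the sets $A_{us}$. All paths in the first set end at the last letter of $u$, so their flow is supported on one state. A reduced word is itself a path, so at most two of the sets $A_{us}$ are nonempty. This gives a relation of the form (c).

At the top, split $\eta=\sum_{i\in U}\eta_{A_i}$ by removing one term at a time. This takes at most $|U|$ levels, and all partial sums have sources supported on $U$. Then expand each $A_u$ as above until $u$ has $4n$ main positions or $2\lambda+1$ exposed positions. Declare the nodes where this happens residual, and discard nodes with zero flow.

The last letter of a residual word is main, and hence exposed. All other words in the tree have at most $2\lambda$ exposed positions. So every source has at most $|U|+2\lambda+1$ nonzero entries. The stage adds at most $|U|+4n(\lambda+1)$ levels.

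**Residual mass.** By Lemma 2, each path belongs to a residual leaf for at most half of the orders. Mass is additive, so some order leaves residual mass at most $|\eta|/2$. Use that order.

**Iteration.** Apply a new stage to each residual leaf, for $4\lambda+4$ stages in total. All sources then have at most $W$ nonzero entries, and there are at most $D$ levels. The final residual mass is at most $2^{-4\lambda-4}|\eta|\le|\eta|/(16N^2)$. If the given flow is zero, a single non-residual node suffices. ∎

## C PROOFS FOR THE REFORMULATION

### C.1 Proof of Lemma 4

The clock increases at each work step, so a dipole state is reached within $D$ steps. The next step terminates with probability $\frac12$. Thus Assumption 1 holds, and $T'_{\max}\le2(D+1)$.

Let $\alpha'$ be the kernel of $\mathcal M'$. Every state-action pair satisfies
$$\beta(z)+e_o=\partial\phi(z,a')+\sum_{z'\neq\perp}\alpha'(z'\mid z,a')\big(\beta(z')+e_o\big).$$
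At a work state this is Eq. 2. At a dipole state it reads $\zeta+e_o=\frac12(2\zeta+2e_o)$.

Multiply this identity by $\nu'(z,a')$, for $\nu'\in\mathcal N(\mathcal M')$, and sum. By the flow equations of $\mathcal M'$, the vector $\Phi:=\sum\nu'\phi$ satisfies $\partial\Phi=e_o$. Since $\Phi\ge0$, it is an occupancy measure by Eq. 1. ∎

### C.2 Proof of Lemma 5

Fix $\pi$, and use the notation of Section 4. Call a dipole *safe* if it is zero, or if it equals $c(e_i-e_j)$ with $i,j\in\mathcal Y\cup\{\perp\}$ and $c\,d(i,j)\le\frac12$.

**Step 1: two rounding facts.** Let $\beta$ be supported on $U\subseteq\mathcal Y$, and write it as in Lemma 1(b).

*(i) If $\|\beta\|\le1/(4N)$, then $\beta$ is a convex combination of at most $|U|+1$ safe dipoles.*

Choose $c'_{ij}\in\Lambda$ with $\frac14\le c'_{ij}d(i,j)\le\frac12$. The range of $d$ in Lemma 1 makes this possible. Give the dipole $c'_{ij}(e_i-e_j)$ the weight $c_{ij}/c'_{ij}$. These weights sum to at most $4N\|\beta\|\le1$. Put the remaining weight on $0$.

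*(ii) If $|U|\le W$ and $1/(5N)\le\|\beta\|\le4ND$, then some $\hat\beta\in\mathcal G$ supported on $U$ satisfies $\|\hat\beta-\beta\|\le\|\beta\|/(32N^2D)$.*

Each $c_{ij}$ is at most $4N^2D\Gamma\le\max\Lambda$. Round it down to an element of $\Lambda\cup\{0\}$, which changes it by at most $\kappa c_{ij}+2\kappa^2\Gamma^{-2}$. There are at most $N$ terms. By Lemma 1, the error has norm at most
$$\kappa N^2\|\beta\|+2\kappa^2N^2\le2\kappa N^2\|\beta\|=\frac{\|\beta\|}{32N^2D}.$$

**Step 2: weights on the tree.** Let $\zeta$ be safe. By Lemma 1(a), the flow $\eta:=(2\zeta+e_o)G$ lies between $0$ and $2\rho$, so $|\eta|\le2N$. Apply Lemma 3 to $\eta$, and let $\beta_v$ be the source of $\eta_v$. Put
$$\sigma_v:=\frac{|\eta_v|}{4ND}+4N|\eta_v|\,\mathbb 1\{v\text{ is residual}\}.$$
Each level has mass at most $2N$, and the residual mass is at most $1/(8N)$. Hence $\sum_v\sigma_v\le\frac12+\frac12$. Increase $\sigma$ at the root so that the sum is exactly $1$.

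Let $\omega_v$ be the sum of $\sigma$ over the subtree of $v$. Then $\omega_v\ge|\eta_v|/(4ND)$ at every node, and $\omega_v\le5N|\eta_v|$ at every node other than the root.

At the root, put $\hat\beta_v:=2\zeta+e_o$. At every other node, obtain $\hat\beta_v\in\mathcal G$ by applying (ii) to $\beta_v/\omega_v$. In all cases,
$$\|\omega_v\hat\beta_v-\beta_v\|\le\frac{|\eta_v|}{32N^2D}.\tag{6}$$

**Step 3: a feasible list at each node.** At residual leaves, put $\theta_v:=0$ and $s_v:=o$. Define $\xi_v$ by
$$\omega_v\hat\beta_v=\theta_v\,\partial\big(s_v,\pi(s_v)\big)+\sum_{c\text{ child of }v}\omega_c\hat\beta_c+\sigma_v\xi_v.\tag{7}$$

If $v$ is not residual, Lemma 3(c) shows that $\sigma_v\xi_v$ is the rounding error at $v$ minus the rounding errors at its children. If $v$ is residual, it is $\beta_v$ plus the rounding error at $v$. In both cases $\xi_v$ has at most $3W$ nonzero entries, and Eq. 6 gives
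$$\|\sigma_v\xi_v\|\le\frac{|\eta_v|}{16N^2D}+|\eta_v|\,\mathbb 1\{v\text{ is residual}\}\le\frac{\sigma_v}{4N}.$$
By (i), $\xi_v$ is a convex combination of at most $3W+1$ safe dipoles.

Now divide Eq. 7 by $\omega_v=\sigma_v+\sum_c\omega_c$. Since $\theta_v\le\rho(s_v)|\eta_v|$, we have $\theta_v/\omega_v\le4NDT_{\max}$. We obtain a solution of Eq. 2 at the work state $(\hat\beta_v,\operatorname{depth}(v))$. Its list consists of a pair played by $\pi$, the work states of the children of $v$, and safe dipoles.

**Step 4: conclusion.** Let $Z_\pi$ consist of all safe dipoles and all work states obtained from their trees. Every state of $Z_\pi$ has an action whose non-terminal outcomes lie in $Z_\pi$ and whose vector $\phi$ is supported on pairs played by $\pi$. This depends only on the list, so it holds whichever solution of Eq. 2 was fixed. Consequently no state of $Z_\pi$ is deleted, and $Z_\pi$ contains the initial state.

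Play such an action at each state of $Z_\pi$. By Lemma 4, the expected sum of $\phi$ is an occupancy measure supported on pairs played by $\pi$. The only such measure is that of $\pi$. ∎

### C.3 Proof of Theorem 1

The image of $\mathcal N(\mathcal M')$ is convex. By Lemma 4 it lies in the occupancy polytope, and by Lemma 5 it contains the occupancy measure of every deterministic stationary policy. It therefore equals the polytope. Deleting the auxiliary coordinates of $\phi$ gives a reformulation of $\mathcal M$. It has $T'_{\max}\le2(D+1)$, and the entries of $\phi$ are at most $4NDT_{\max}$.

We have $|\Lambda|\le n^{O(1)}L$, and the binary MDP has $O(n^2|\mathcal A|)$ states. So there are $(n|\mathcal A|L)^{O(1)}$ dipoles. The numbers of work states and of lists are both $(n|\mathcal A|L)^{O(W)}$. Repeating actions, so that all states have equally many, preserves this bound. ∎

### C.4 Proof of Corollary 1

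The Lipschitz constant of a $K$-fold Bellman operator is at most the largest probability of surviving $K$ steps. By Lemma 4, this is at most $\frac12$ for $K=D+1$.

Rewards in $\mathcal M'$ are bounded by $R':=4NDT_{\max}R_{\max}$, so values are bounded by $R'T'_{\max}$. This gives the bound for value iteration. The values of policy iteration dominate those of value iteration started at the value of the same initial policy, so the same bound applies.

Theorem 5 of Anonymous (2026) concerns exact tabular NPG from the uniform policy. With step size $h$ and action set $\mathcal A'$, it bounds the error after $K$ iterations by
$$\frac{T'_{\max}\log|\mathcal A'|}{hK}+\frac{2R'(T'_{\max})^2}K.$$
Taking $h\ge\log|\mathcal A'|/R_{\max}$ proves (b). ∎

## D PROOFS OF THE LOWER BOUNDS

### D.1 Proof of Lemma 6

Let $\mathcal P_z$ be the set of expected sums of $\phi$ that can be achieved from $z$.

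**Nonnegativity.** We use a translation as in Hertrich & Loho (2024). Let $\psi_z$ be the coordinatewise minimum of $\mathcal P_z$, and replace $\phi(z,a')$ by
$$\phi(z,a')+\sum_{z'\neq\perp}\alpha'(z'\mid z,a')\psi_{z'}-\psi_z.$$
This is nonnegative, by the Bellman equation for each coordinate. It translates $\mathcal P_z$ by $-\psi_z$.

The average of $\psi_z$ under the initial distribution is the coordinatewise minimum of $\mathcal N(\mathcal M(S,m))$. That minimum is zero because $m\ge2$. So we still have a reformulation.

**Constant sources.** If $z$ is reachable, then $\partial$ is constant on $\mathcal P_z$. To see this, take a history of positive probability that ends at $z$, and change only the continuation after that history. Both resulting expected sums satisfy Eq. 1, so $\partial$ vanishes on the difference of the two continuations.

**Labelings.** For $x\in[m]^V$, consider the policy that plays $x_v$ at every state with head $v$. Give reward $-1$ to all other state-action pairs, and $0$ to these. Let $\sigma_x$ be an optimal deterministic stationary policy of $\mathcal M'$ for this reward. Its value is $0$, so its expected sum of $\phi$ is the occupancy measure of the policy $x$.

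That measure is supported on the pairs $((u,x_u,v),x_v)$ and on the initial state with action $x_{v_0}$. Let $\Phi_x(z)$ be the expected sum of $\phi$ from $z$ under $\sigma_x$. If $\sigma_x$ visits $z$, then nonnegativity forces $\Phi_x(z)$ and $\phi(z,\sigma_x(z))$ to be supported on these same pairs.

Let $X(z)$ be the set of labelings whose policy visits $z$. Let $X(z,a')$ be the subset of those whose policy plays $a'$ there. The sets $X(z,a')$ with fewer than $m^{|V|-k}$ elements cover fewer than $m^{|V|}$ labelings. Fix an uncovered labeling $x$, and use the policy $\sigma_x$.

Let $J_z$ be the set of nodes on which all labelings in $X(z)$ agree. Define $J_z^+$ in the same way from $X(z,\sigma_x(z))$. Then $J_z\subseteq J_z^+$ and $|J_z^+|\le k$. Let $f_z(v)$ and $\varphi_z(v)$ be the totals of $\Phi_x(z)$ and $\phi(z,\sigma_x(z))$ over the pairs whose state has head $v$.

**(a)** The recursion is the Bellman equation. If $v\notin J_z^+$, each action at head $v$ disagrees with some labeling in $X(z,\sigma_x(z))$, so $\varphi_z(v)=0$. If $P'(z,z')>0$, then $X(z')\supseteq X(z,\sigma_x(z))$, so $J_{z'}\subseteq J_z^+$.

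**(b)** Let $v\notin J_z$ and $\ell\in[m]$, and choose $x'\in X(z)$ with $x'_v\ne\ell$. Then $\Phi_{x'}(z)$ vanishes on the pairs at the state $(v,\ell,w)$ and on the pairs leading to it. So $\partial\Phi_{x'}(z)$ vanishes at that state, and hence so does $\partial\Phi_x(z)$.

Summing over $\ell$, the total of $\Phi_x(z)$ on the states $(v,\cdot,w)$ is $f_z(v)S(v,w)$. The remaining contributions to $f_z(w)$ are nonnegative. They come from nodes $v\in J_z$ or from the initial state.

**(c), (d)** Every $\sigma_x$ visits every initial state, and under every policy the heads follow the chain $S$. This gives (c). After the translation, each of the $nm$ entries of $\Phi_x(z)$ is at most $2RT'_{\max}$, which gives (d). ∎

### D.2 Proof of Theorem 2

Let $V=[b]^h$, and consider the de Bruijn walk $u_0,u_1,\dots$. Each step deletes the first symbol and appends a uniformly random one. Let $S$ be its transition matrix multiplied by $\gamma:=1-1/T$. The MDP $\mathcal M(S,2)$ has the stated parameters. Apply Lemma 6 to it.

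For $J\subseteq V$ with $|J|\le k$, put
$$\psi_J(v):=\mathbb P(u_0,\dots,u_h\notin J\mid u_0=v).$$
This function vanishes on $J$ and decreases as $J$ grows. Off $J$, it is at least $1-hk/b\ge\frac12$. Put $g(z):=\langle f_z,\psi_{J_z}\rangle$. By Lemma 6(a),
$$(P'g)(z)\ge\langle f_z,\psi_{J_z^+}\rangle.$$

Iterating Lemma 6(b) $h$ times gives
$$\langle f_z,\psi_{J_z^+}\rangle\ge\gamma^h\sum_{v\notin J_z}f_z(v)\,\mathbb P\big(u_0,\dots,u_{h-1}\notin J_z,\ \ u_h,\dots,u_{2h}\notin J_z^+\ \big|\ u_0=v\big).$$
Each $u_t$ with $t\ge h$ is uniform on $V$. The probability is therefore at least
$$\psi_{J_z}(v)-\frac{(h+1)k}{b^h}\ \ge\ \Big(1-\frac{2(h+1)k}{b^h}\Big)\psi_{J_z}(v).$$
Hence $P'g\ge\vartheta g$, where $\vartheta:=\gamma^h\big(1-2(h+1)k/b^h\big)$.

If $\vartheta\le0$, the claimed inequality follows from $T'_{\max}\ge1$. Otherwise, start at a state that maximizes $g$. The maximum is positive by Lemma 6(c). From this state, the probability of surviving $t$ steps is at least $\vartheta^t$. So the termination time has unbounded support, and
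$$\frac1{T'_{\max}}\le1-\vartheta\le\frac hT+\frac{2(h+1)k}{b^h}.\qquad∎$$

### D.3 Proof of Theorem 3

**The chain.** Let $k$ be large, and put
$$h:=2k+1,\qquad b:=2h(h+1),\qquad V:=\mathbb Z_b^h\times\{0,\dots,h\},\qquad \epsilon:=2^{-|V|},\qquad \epsilon_i:=\epsilon^{h+1-i}.$$
Let $\mathbf u_i$ be the $i$-th unit vector of $\mathbb Z_b^h$, and read the second coordinate modulo $h+1$. The chain starts at $v_0=(0,0)$ and moves as follows.

- From $(y,0)$, it terminates with probability $\epsilon_0$ and otherwise moves to $(y,1)$.
- From $(y,i)$ with $i\ge1$, it moves to $(y+\mathbf u_i,i+1)$ with probability $\epsilon_i$ and otherwise to $(y,i+1)$.

Take $m:=|V|$. Then $|V|^2\le n\le2|V|^2$, and we may take $L=(h+1)|V|\le n$. Since $\log|V|=\Theta(k\log k)$, we have $m^k\ge n^{c\log n/\log\log n}$ for an absolute constant $c>0$. Also $\log T_{\max}=O(h|V|)=o(n)$, which justifies the comment after Theorem 3.

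Apply Lemma 6 to a reformulation of size at most $m^k$. Below, $C$ denotes quantities bounded by $|V|^{O(1)}$. The plan is to maintain a linear functional of $f_z$ that is nearly conserved and is nonpositive on $\varphi_z$.

**Approximate identities.** Call $y\in\mathbb Z_b^h$ a *cell*. For $|J|\le k$, let $Y(J)$ be the set of cells that contain $v_0$, a node of $J$, or an out-neighbor of $J$. Then $|Y(J)|\le2k+1=h$.

Fix $z$, and write $f=f_z$ and $Y=Y(J_z)$. By Lemma 6(b), the balance equation $f(w)=\sum_vf(v)S(v,w)$ holds at all nodes of cells outside $Y$. Consequently,
$$|f(y,i+1)-f(y,i)|\le\epsilon\|f\|_1\qquad(y\notin Y,\ 0\le i<h).\tag{8}$$

For a prefix $p\in\mathbb Z_b^i$, let $F_j(p)$ be the sum of $f(y,j)$ over the cells $y$ that extend $p$. Suppose that $i\geq1$ and that no cell of $Y$ extends $p$. Summing the balance equations over all cells that extend $p$ gives
$$\sum_{j=0}^i\epsilon_jF_j(p)=\sum_{j=1}^i\epsilon_jF_j(p-\mathbf u_j).$$
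Since $\epsilon_j\le\epsilon\,\epsilon_i$ for $j<i$, it follows that $|F_i(p)-F_i(p-\mathbf u_i)|\le\epsilon\|f\|_1$.

Say that a prefix $p$ of length $i-1$ *branches* in $Y$ if two cells of $Y$ extend it and differ in coordinate $i$. At most $|Y|-1<h$ prefixes branch. If $p$ does not branch, the last estimate applies to at least $b-1$ of its one-symbol extensions. Hence
$$|F_i(pa)-F_i(pa')|\le b\,\epsilon\|f\|_1\qquad(a,a'\in\mathbb Z_b).\tag{9}$$

**Charges.** A *charge* is a function $\chi(y,i)=1+A(y,i)+B(y,i)$ built from the following data.

- Each prefix $p$ of length less than $h$ has a set $E(p)\subseteq\mathbb Z_b$ with $|E(p)|\le h$. We put $A(y,0):=0$ and, for $i\ge1$,
$$A(y,i):=(2h+2)\Big(\frac{|E(y_{<i})|}b-\mathbb 1\{y_i\in E(y_{<i})\}\Big).$$
- Some cells have a level $i(y)\in[h]$. For these, $B(y,i(y)):=2h$ and $B(y,i):=-2$ for $i\ne i(y)$. For all other cells, $B:=0$.

Thus $|\chi|\le C$ and $A\le1$. The term $A(y,i)$ depends only on $y_{\le i}$ and sums to zero over $y_i$. The term $B(y,i)$ sums to zero over $i$. By Eqs. 8 and 9, changing $E$ at prefixes that do not branch in $Y$, and changing levels at cells outside $Y$, changes $\langle\chi,f\rangle$ by at most $C\epsilon\|f\|_1$.

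A charge *covers* the cell $y$ if $y$ has a level $i=i(y)$ and $y_i\in E(y_{<i})$. In that case $\chi\le0$ on the whole cell. Indeed, $\chi\le2-(2h+2)+2h=0$ at position $i(y)$, and $\chi\le2-2=0$ at the other positions.

**Updating a charge.** Suppose that $\chi$ covers all cells of $Y$, and put $Y^+:=Y(J_z^+)$. We make two changes.

1. Give each $y\in Y^+\setminus Y$ a level $i(y)$ such that $y_{<i(y)}$ does not branch in $Y$. This is possible because fewer than $h$ prefixes branch.
2. For each non-branching prefix $p$, of length $i-1$, reset
$$E(p):=\{y_i:\ y\in Y^+,\ i(y)=i,\ y_{<i}=p\}.$$

The sets $E(p)$ at branching prefixes and the levels of cells in $Y$ are unchanged. The new charge $\chi^+$ therefore covers all of $Y^+$.

By Lemma 6(a), we have $\langle\chi^+,\varphi_z\rangle\le0$, and $\chi^+$ covers $Y(J_{z'})$ for every successor $z'$. Hence
$$\sum_{z'}P'(z,z')\langle\chi^+,f_{z'}\rangle\ \ge\ \langle\chi^+,f_z\rangle\ \ge\ \langle\chi,f_z\rangle-C\epsilon\|f_z\|_1.\tag{10}$$

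**The initial charge.** Let $\bar f:=e_{v_0}(I-S)^{-1}$ and $T_0:=\|\bar f\|_1\ge1$. Initially $Y=\{0\}$. Let $\chi_0$ give the cell $0$ level $1$ and have $E=\{0\}$ at the empty prefix, with no other levels and all other sets empty. This charge covers the cell $0$.

The vector $\bar f$ is balanced at every node except $v_0$. So it satisfies Eq. 8 at the cell $0$, and Eq. 9 at the empty prefix. Hence $\langle\chi_0,\bar f\rangle\ge(1-C\epsilon)T_0$.

**Conclusion.** Run the policy of Lemma 6 and update the charge at each step. Put $f_{z_t}:=0$ after termination. Lemma 6(a) gives $\mathbb E\|f_{z_t}\|_1\le T_0$, so Eq. 10 yields
$$\mathbb E\langle\chi_t,f_{z_t}\rangle\ge\big(1-C\epsilon(t+1)\big)T_0.$$
Since $|\chi_t|\le C$, there is a time $t\ge2^{|V|}/C$ with $\mathbb E\|f_{z_t}\|_1\ge1/C$.On the other hand, by Markov's inequality, each block of $\lceil2T'_{\max}\rceil$ steps is survived with probability at most $\frac12$. Lemma 6(d) then gives
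$$\mathbb E\|f_{z_t}\|_1\le 2n^2\,2^n\,T'_{\max}\,2^{-\lfloor t/\lceil2T'_{\max}\rceil\rfloor}.$$
For large $k$, these two bounds are incompatible if $T'_{\max}\le2^{|V|/2}$. Thus $T'_{\max}>2^{|V|/2}\ge2^{\sqrt n/3}$. ∎
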